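# Persistence and Removal of Local Minima under Reparametrization of Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A three-layer perceptron with $H$ hidden units can have local minima that realize networks with $H-1$ units. They are saddles in the function space, so one may hope to remove them by describing the same model with other parameters. We prove that this is impossible for tanh networks whenever the weights can be converted smoothly into the new parameters, however many there are. With two or more inputs, every local minimum survives, and around each suboptimal one the new parameters are just the weights together with idle coordinates. The obstruction is an extension phenomenon of Hartogs type, which is absent when a hidden unit has only one incoming weight. Smoothness cannot be weakened to continuity: we give an explicit parametrization of exactly the same model, with a continuous conversion, that has no inherited local minimum for any data. If the conversion may jump and limits of networks are admitted, the inherited minima can be removed analytically and without extra parameters.

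## 1 Introduction

Some local minima of multilayer perceptrons (MLP) are inherited from smaller networks. Fukumizu and Amari ([1]) showed that splitting a hidden unit of a trained network produces a line of critical points, part of which consists of local minima when a certain matrix is definite. They also observed that the whole line is a single point of the function space, and that this point is a saddle there.

The observation suggests a question. Do these local minima belong to the model, or only to the coordinates in which we write it?

The splitting construction has since been extended to many added units and to deep networks ([2],[3],[4]), and Ding, Li and Sun ([5]) recently classified the resulting critical sets. These works use the weights as parameters. Petersen, Raslan and Voigtlaender ([6]) showed that nearby network functions need not have nearby weights. Levin, Kileel and Boumal ([7]) proved that a parametrization creates no local minima, for arbitrary costs, exactly when it is an open map, and concluded that the usual parametrizations of networks fail this test. These results concern a given parametrization and leave open whether a better one exists. Closest to our question are the blow-down coordinates of Cousseau, Ozeki and Amari ([8], see also [9]), which contract the critical set in order to analyze learning near it.

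We consider all smooth parametrizations of the model at once. The answer turns on the regularity of the map that converts weights into the new parameters. Our main result is that a smooth conversion can be undone locally, so that it neither contracts the critical line nor destroys its local minima. We then give two constructions with less regular conversions, which remove all inherited local minima for all data simultaneously.

Section 2 gives the definitions. Section 3 treats smooth conversions, and Section 4 presents the two constructions. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Parametrizations of the function space

### 2.1 Basic definitions

Let $\varphi=\tanh$. For $x\in\mathbb R^L$ and $\tilde w=(w_0,w)\in\mathbb R^{L+1}$, put $\tilde x=(1,x)$ and $\varphi_{\tilde w}(x)=\varphi(\tilde w^T\tilde x)$. A network with $H$ hidden units is

$$f(x;\theta)=v_0+\sum_{j=1}^H v_j\varphi_{\tilde w_j}(x),\qquad \theta=(v,W),\quad W=(\tilde w_1,\dots,\tilde w_H).$$

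The weight space $\Theta_H$ has dimension $P=LH+2H+1$. We write $\pi_H(\theta)=f(\cdot\,;\theta)$ and $\mathcal S_H=\pi_H(\Theta_H)$. The closure of $\mathcal S_H$ under pointwise convergence is $\overline{\mathcal S}_H$.

Given training data, the error of a function is

$$E(f)=\sum_{\nu=1}^N\ell\big(y^{(\nu)},f(x^{(\nu)})\big),$$

where $\ell$ is convex and $C^2$ in its second argument. We put $E_H=E\circ\pi_H$. We call $f$ *optimal* if no network of any size has a smaller error.

A *parametrization* consists of a finite-dimensional smooth manifold $M$ without boundary and a map $p:M\to\overline{\mathcal S}_H$ such that $z\mapsto p(z)(x)$ is smooth for every $x$. Smooth always means $C^\infty$. A *conversion* is a map

$$\iota:\Theta_H\to M\qquad\text{with}\qquad p\circ\iota=\pi_H .$$

We do not assume that weights can be recovered continuously from $z$, or even that $p(z)$ has finite weights. Some condition on $\iota$ is needed to make our question meaningful, since otherwise one could simply delete the unwanted points from $\Theta_H$.

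### 2.2 Hierarchical structure and inherited local minima

By Sussmann's theorem ([10]), the set $\Omega_H=\pi_H^{-1}(\mathcal S_{H-1})$ is the union of the linear subspaces

$$\mathcal A_j=\{v_j=0\},\qquad \mathcal B_j=\{w_j=0\},\qquad \mathcal C^\pm_{jk}=\{\tilde w_j=\pm\tilde w_k\},\tag{1}$$

where $j,k$ are distinct hidden units. Their codimensions are $1$, $L$ and $L+1$. Outside $\Omega_H$, the function determines the weights up to the finite group $G_H$ of interchanges and sign flips. A unit with $w_j=0$ is called *constant*.

For a network $f$, define

$$R_f(\tilde w)=\sum_\nu r_\nu\,\varphi_{\tilde w}(x^{(\nu)}),\qquad r_\nu=\partial_2\ell\big(y^{(\nu)},f(x^{(\nu)})\big).$$

The next lemma uses the idea behind Theorem 4 of [1].

**Lemma 1.** *If $R_f$ vanishes on a nonempty open set, then $f$ is optimal. In particular, a local minimum of $E_H$ lying in some $\mathcal A_j$ realizes an optimal function.*

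*Proof.* By analyticity $R_f\equiv0$, so $\sum_\nu r_\nu g(x^{(\nu)})=0$ for every network $g$, including $f$. Convexity gives $E(g)\ge E(f)$.

At a local minimum with $v_j=0$, a small change of $\tilde w_j$ gives another local minimum with the same function. At each of these, $\partial E_H/\partial v_j=R_f(\tilde w_j)$ vanishes. □

We call a local minimum $z$ of $E\circ p$ *inherited* if $p(z)$ belongs to $\mathcal S_{H-1}$ and is not optimal. Such a function is never a local minimum of $E$ on $\mathcal S_H$, because adding a small multiple of a suitable $\varphi_{\tilde w}$ lowers the error.

The basic examples come from [1]. Let $\theta_*$ be a local minimum of $E_{H-1}$ with positive definite Hessian, which implies $\theta_*\notin\Omega_{H-1}$. Let $f_*$ be its function. Replace one unit $\zeta\varphi_{\tilde u}$ by two copies with output weights $\lambda\zeta$ and $(1-\lambda)\zeta$. As $\lambda$ varies, we obtain a line $\Gamma$ of critical points of $E_H$. Put

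$$A=\zeta\,\nabla^2R_{f_*}(\tilde u).$$

If $A$ is positive (negative) definite, the part $\Gamma_0$ of the line on which $\lambda(1-\lambda)$ is positive (negative) consists of local minima ([1], Theorem 3). They are inherited, since $R_{f_*}\not\equiv0$.

## 3 Smooth conversions of the MLP model

### 3.1 Contracting the critical line

We begin with a case in which reparametrization succeeds. The first simulation of [1] uses one input, two hidden units and no biases. For any smooth activation $\varphi$, we can write this model as

$$v_1\varphi(w_1x)+v_2\varphi(w_2x)=c_1\varphi(w_1x)+c_2\,\frac{\varphi(w_2x)-\varphi(w_1x)}{w_2-w_1},\tag{2}$$

where $c_1=v_1+v_2$ and $c_2=v_2(w_2-w_1)$. Such divided differences are classical in nonlinear approximation ([11]). The right side is smooth in $(c_1,c_2,w_1,w_2)$, and the conversion is polynomial.

The conversion sends all of $\Gamma$ to the single critical point $(\zeta,0,u,u)$. The error is constant along the $w_2$-axis through this point. On that axis,

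$$\frac{\partial E}{\partial c_2}=\frac{R_{f_*}(w_2)-R_{f_*}(u)}{w_2-u}=\frac{A}{2\zeta}(w_2-u)+O\big((w_2-u)^2\big).\tag{3}$$

Hence the Hessian is indefinite whenever $A\ne0$. The local minima have disappeared.

### 3.2 Rigidity of the weights

Nothing of this kind exists once the hidden units have biases.

**Theorem 1.** *Suppose $v_j\ne0$ for $1\le j\le H$ at $\theta_0\in\Theta_H$. If $L=1$, suppose also that no unit is constant. Let $(M,p)$ be any parametrization with a conversion $\iota$ that is smooth near $\theta_0$. Then there is a smooth map $\rho$ from a neighborhood of $\iota(\theta_0)$ to $\Theta_H$ such that*

$$p=\pi_H\circ\rho\ \text{ near }\iota(\theta_0),\qquad \rho\circ\iota=\mathrm{id}\ \text{ near }\theta_0 .$$

The proof is in Appendix A. Any number of units may coincide at $\theta_0$, and the statement does not involve the data.

The idea is the following. Away from $\Omega_H$, a motion of the new parameters is a motion of the weights, whose velocity is given by Cramer's rule. This velocity could diverge at $\Omega_H$, as it does in (2). Under our hypotheses, however, the denominators vanish together only in complex codimension two, which leaves no room for a pole.

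Since $\rho$ is a submersion, $M$ has local coordinates $(\theta,\theta')$ in which $E\circ p=E_H(\theta)$. This gives the answer for smooth conversions.

**Theorem 2.** *Let $(M,p)$ be a parametrization with a smooth conversion $\iota$, and let the data be arbitrary. If $L\ge2$, then $\iota$ maps every local minimum of $E_H$ to a local minimum of $E\circ p$. If $L=1$, the same holds for every local minimum without constant units. In particular, for every $L$, the map $\iota$ immerses $\Gamma_0$ as a curve of inherited local minima.*

*Proof.* If some $v_j=0$, the function is optimal by Lemma 1, so it minimizes $E$ on $\overline{\mathcal S}_H$. Otherwise Theorem 1 gives $E\circ p=E_H\circ\rho$ near the point. The points of $\Gamma_0$ satisfy the hypotheses of Theorem 1, because $\theta_*\notin\Omega_{H-1}$ and $\lambda\neq0,1$. □

## 4 Removal of the local minima

### 4.1 A continuous conversion

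Theorem 2 fails for continuous conversions, even if no function is added to the model.

**Theorem 3.** *For every $L$ and $H$ there is a parametrization with $M=\mathbb R^{P+H^2}$, with $p(M)=\mathcal S_H$ and with a continuous conversion, such that $E\circ p$ has no inherited local minimum for any data. Every local minimum of $E\circ p$ either is optimal or realizes the same function as a local minimum of $E_H$ outside $\Omega_H$.*

The construction is explicit and is given in Appendix B. Near a point where two units coincide, an arbitrarily small change of the new parameters can transfer all the output weight of one unit to the other. The emptied unit is then free to lower the error.

### 4.2 An analytic parametrization without extra parameters

The saddles produced by Theorem 3 can be very flat. To obtain negative curvature, we imitate (2). Write $\tilde w_2=\tilde w_1+sn$ with a unit vector $n$, and use the expression

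$$c_1\varphi_{\tilde w_1}+c_2\,\frac{\varphi_{\tilde w_1+sn}-\varphi_{\tilde w_1}}{s}.\tag{4}$$

The direction $n$ is a bounded but discontinuous function of the weights, so Theorem 1 does not apply. The next theorem extends this device to all degenerations of the hidden layer at once.

**Theorem 4.** *For every $L$ and $H$ there is a real-analytic parametrization with $\dim M=P$, and a conversion $\iota$ sending compact sets to relatively compact sets, with the following properties.*

1. *The map $\iota$ is an analytic diffeomorphism from $\Theta_H\setminus\Omega_H$ onto $p^{-1}(\mathcal S_H\setminus\mathcal S_{H-1})$, which is open and dense in $M$.*
2. *For all data, $E\circ p$ has no inherited local minimum.*
3. *If the matrix $A$ of Section 2.2 is definite, $\iota$ sends every point of $\Gamma$ to a critical point whose Hessian has a negative eigenvalue.*

The proof is in Appendix C. The construction adapts secant bundles ([12]) and the blow-up of an ideal of alternants ([13]) to the perceptron.

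### 4.3 Remarks

The proof of Theorem 1 uses the inclusion $p(M)\subset\overline{\mathcal S}_H$ only to bound the rank of the Jacobian by $P$. Consequently, parameters adjoined smoothly to the weights can remove a local minimum covered by Theorem 1 only by raising this rank somewhere, that is, by increasing the dimension of the function class.

The condition on constant units is necessary in Theorem 1. For $L=H=1$, the parametrization

$$c_0+c_1\frac{\varphi(w_0+wx)-\varphi(w_0)}{w}$$

has the smooth conversion $c_0=v_0+v_1\varphi(w_0)$, $c_1=v_1w$, which is not locally injective at $w=0$.

With two or more outputs, $\mathcal A_j$ also has codimension at least two. For $L\geq2$, the same proof then gives Theorem 1 at every point of the weight space.

Theorem 4 admits limit functions, such as (4) at $s=0$. These already occur in ordinary training as limits of diverging output weights ([14]). The theorem makes no claim about local minima among them.

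## 5 Conclusion

The local minima inherited from smaller networks are not properties of the function space, but no smooth conversion of the weights eliminates those found by Fukumizu and Amari. With two or more inputs, no smooth conversion eliminates any local minimum. A continuous conversion can eliminate all the inherited ones, and a bounded discontinuous one can also supply negative curvature along the former line of minima.

We have not determined the least regularity under which Theorem 2 holds, for example whether a Lipschitz conversion suffices. We also do not know whether a continuous conversion can produce negative curvature on $\Gamma_0$.

# Appendix

## A Proof of Theorem 1

We first extend the independence results of [10] and [15] to slightly complex weights.

**Lemma 2.** *For each $h$ there is $\varepsilon>0$ with the following property. Let $\tilde u_1,\dots,\tilde u_h\in\mathbb C^{L+1}$ satisfy $u_j\ne0$, $\tilde u_j\ne\pm\tilde u_k$ for $j\neq k$, and $|\mathrm{Im}\,u_{j0}|<\varepsilon$. Then the functions $1$ and $\varphi^{(q)}(\tilde u_j^T\tilde x)$, $1\le j\le h$, $q\ge0$, are linearly independent over the polynomials in $x$, near $x=0$.*

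*Proof.* Fix an integer $n_0>h(3/2)^h$ and put $\varepsilon=\pi/(4n_0)$. Suppose there is a nontrivial relation, and discard the units that do not occur in it. On a generic line through $0$, it becomes a nontrivial relation among the meromorphic functions $1$ and $\varphi^{(q)}(a_jt+b_j)$, where $a_j\ne0$, $b_j=u_{j0}$ and $(a_j,b_j)\ne\pm(a_k,b_k)$.

It suffices to find a unit with infinitely many poles shared with no other unit. The polynomial multiplying its highest derivative would vanish at all these poles, a contradiction.

The poles of unit $j$ are $(i\pi(k+\frac12)-b_j)/a_j$, $k\in\mathbb Z$, and lie on a straight line. Units with different lines share at most one pole, so we consider the units belonging to one line. After sign changes and reordering, $0<a_j/a_1\le1$ for these units. If this ratio is irrational, units $1$ and $j$ share at most one pole. If it is $m/n$ in lowest terms, the $k$th pole of unit $1$ is shared with unit $j$ only if

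$$m(2k+1)-n(2l+1)=\frac{2}{i\pi}(mb_1-nb_j)$$

for some integer $l$. Such $k$ lie in one residue class modulo $n$.

Suppose $n\le n_0$ and a solution exists. The right side is then an integer of modulus less than $1$, so both sides vanish. Thus $n$ divides $2k+1$. Also $n>1$, since otherwise the two units would coincide. Hence unit $j$ shares only poles for which $2k+1$ is divisible by one fixed odd prime.

The integers $k$ avoiding all these primes have density at least $(2/3)^h$. The units with $n>n_0$ account for a density of at most $h/n_0$, which is smaller. Infinitely many poles of unit $1$ are therefore not shared. □

For holomorphic functions, the next lemma is Riemann's second extension theorem. It is also related to the division lemmas of de Rham and Saito ([16]). We prove the smooth version that we need.

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_m$ be smooth near $0\in\mathbb R^n$, with common zero set $Z$. Suppose their restrictions to some two-dimensional plane through $0$ generate an ideal of finite codimension in the ring of smooth germs on that plane. Then $Z$ has measure zero near $0$. If $\xi$ is smooth outside $Z$ and every $\Delta_i\xi$ extends smoothly near $0$, then so does $\xi$.*

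*Proof.* Take coordinates $(t,u,s)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which the plane is $s=0$. Let $I$ be the ideal of smooth germs generated by the $\Delta_i$.

Malgrange's preparation theorem ([17]) states that a finitely generated module over the germs in $(t,u,s)$, whose quotient by $(s)$ is finite-dimensional, is finitely generated over the germs in $s$. Apply it to the quotient ring by $I$. By the Cayley–Hamilton theorem, $I$ contains a monic polynomial $\alpha(t;s)$ in $t$ and a monic polynomial $\beta(u;s)$ in $u$, with coefficients smooth in $s$.

On a neighborhood of $0$, therefore, $Z\subset\{\alpha=\beta=0\}$, and $\alpha\xi$ and $\beta\xi$ extend smoothly. In particular $Z$ has measure zero there.

*Step 1: an inequality.* For a complex-valued smooth germ $g(t,u)$ at the origin, with Taylor coefficients $g_{ij}$, put $\|g\|_k=\sum_{i+j=k}|g_{ij}|$. For all $t_0,u_0\in\mathbb C$ we claim

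$$\|g\|_k\le(k+1)\big(\|(t-t_0)g\|_{k+1}+\|(u-u_0)g\|_{k+1}\big).\tag{5}$$

By symmetry, assume $|u_0|\le|t_0|$. With $a=(t-t_0)g$ and $b=(u-u_0)g$, we have

$$a_{i,j+1}=g_{i-1,j+1}-t_0g_{i,j+1},\qquad b_{i,j+1}=g_{ij}-u_0g_{i,j+1}.$$

Hence $|g_{ij}|\le|a_{i,j+1}|+|b_{i,j+1}|+|g_{i-1,j+1}|$. Iterating until the first index is $-1$, where the coefficient is zero, proves (5).

*Step 2: boundedness.* Fix a point outside $Z$, freeze $s$, and move the origin of $(t,u)$ to that point. Factor $\alpha=\prod(t-t_i)$ and $\beta=\prod(u-u_j)$ over $\mathbb C$, and put

$$\xi^{k,l}=\xi\prod_{i\le k}(t-t_i)\prod_{j\le l}(u-u_j).$$

Starting from $\|\xi^{0,0}\|_0=|\xi|$, apply (5) repeatedly until $k=\deg\alpha$ or $l=\deg\beta$. Each final term is $\alpha\xi$ or $\beta\xi$ multiplied by a polynomial with bounded coefficients. Thus $\xi$ is bounded outside $Z$ on a fixed compact neighborhood of $0$.

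If $D$ is any partial derivative of order $k$, then $\alpha^{k+1}D\xi$ and $\beta^{k+1}D\xi$ extend smoothly, by the product rule. The same argument bounds $D\xi$ on the same neighborhood.

*Step 3: extension.* Almost every line parallel to the $t$-axis misses $Z$, since $\beta(\cdot\,;s)$ has finitely many roots. The distributional $t$-derivative of each $D\xi$ is therefore its pointwise derivative.

The hypothesis also holds for all nearby planes. Indeed, let $\mu$ be the given codimension and $\mathfrak m$ the maximal ideal on a plane. The condition that the restricted ideal plus $\mathfrak m^{\mu+1}$ has codimension at most $\mu$ is open. By Nakayama's lemma, it implies that the restricted ideal contains $\mathfrak m^\mu$.

We may thus repeat the argument about lines for a basis of directions of $\mathbb R^n$. All distributional derivatives of $\xi$ are then bounded on one neighborhood of $0$, so $\xi$ extends smoothly. □

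*Proof of Theorem 1.* Work in a chart of $M$ around $z_0=\iota(\theta_0)$, and put

$$F(x;\theta,\eta)=p(\iota(\theta)+\eta)(x).$$

Then $F(x;\theta,0)=f(x;\theta)$.

*The rank is at most $P$.* Evaluate the networks in $\mathcal S_H$ at any $P+1$ inputs. The resulting subset of $\mathbb R^{P+1}$ is the image of $\mathbb R^P$ under a map definable in the real exponential field, which is o-minimal ([18]). In an o-minimal structure, neither taking an image nor taking a closure increases dimension ([19]). The closure of this subset therefore has empty interior. It follows that the Jacobian of $F$ with respect to $(\theta,\eta)$, on these inputs, has rank at most $P$ everywhere.

*The degeneracy has codimension two.* For a $P$-tuple $X$ of inputs in the unit ball, let

$$\Delta_X(\theta,\eta)=\det\big(\nabla_\theta F(x;\theta,\eta)\big)_{x\in X}.$$

The functions $\Delta_X(\cdot,0)$ are holomorphic on a common complex neighborhood of $\theta_0$. The components of $\nabla_\theta f$ are $1$, $\varphi_{\tilde w_j}$ and $v_j\varphi'(\tilde w_j^T\tilde x)\tilde x$. By Lemma 2, the common zeros of these determinants near $\theta_0$ lie in the complexifications of the subspaces (1).

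By hypothesis, those subspaces that contain $\theta_0$ have codimension at least two. Choose a real two-dimensional plane through $\theta_0$ that meets each of them only at $\theta_0$. The same is then true after complexification.

Finitely many $\Delta_X$ generate the ideal of analytic germs that all of them generate on this plane. Their zero set contains no complex curve through $\theta_0$, since every $\Delta_X$ would vanish on such a curve. By the analytic Nullstellensatz, the ideal contains a power of the maximal ideal. These finitely many $\Delta_X$ thus satisfy the hypothesis of Lemma 3 at $(\theta_0,0)$. Let $Z$ be their common real zero set.

*Construction of $\rho$.* Outside $Z$, the rank bound gives unique smooth vectors $\xi_k(\theta,\eta)\in\mathbb R^P$ with

$$\frac{\partial F}{\partial\eta_k}(x;\theta,\eta)=\xi_k(\theta,\eta)^T\nabla_\theta F(x;\theta,\eta)\qquad\text{for all }x\in\mathbb R^L.\tag{6}$$

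To see this, solve (6) on a tuple $X$ with $\Delta_X\ne0$, and adjoin any other $x$ as the $(P+1)$st input.

By Cramer's rule, each $\Delta_X\xi_k$ extends smoothly. By Lemma 3, so does $\xi_k$, and (6) holds near $(\theta_0,0)$ by continuity.

For small $\eta$, solve

$$\dot\vartheta(t)=\sum_k\eta_k\,\xi_k\big(\vartheta(t),(1-t)\eta\big),\qquad\vartheta(0)=\theta_0,\quad 0\le t\le1 .$$

By (6), $F(x;\vartheta(t),(1-t)\eta)$ is constant in $t$. Hence $\rho(z_0+\eta)=\vartheta(1)$ defines a smooth map with $p=\pi_H\circ\rho$ and $\rho(z_0)=\theta_0$.

Finally, $\pi_H\circ\rho\circ\iota=\pi_H$. At each point outside $\Omega_H$, therefore, $\rho\circ\iota$ agrees with an element of $G_H$, and this element is locally constant. A small ball around $\theta_0$ remains connected after $\Omega_H$ is removed. Thus $\rho\circ\iota$ is a single element of $G_H$ on the ball, and this element fixes $\theta_0$. Composing $\rho$ with its inverse completes the proof. □

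## B Proof of Theorem 3

Index the $H^2$ subspaces $\mathcal B_j$ and $\mathcal C^\pm_{jk}$, $j<k$, by a letter $e$. Attach to each a linear map $\delta_e(W)$ and a function $\psi_e(W)$ of $x$:

$$\begin{aligned}\mathcal B_j:&\quad\delta_e=w_j,&\psi_e&=\varphi_{\tilde w_j}-\varphi(w_{j0}),\\ \mathcal C^\pm_{jk}:&\quad\delta_e=\tilde w_j\mp\tilde w_k,&\psi_e&=\varphi_{\tilde w_j}\mp\varphi_{\tilde w_k}.\end{aligned}$$

Then $\psi_e=0$ wherever $\delta_e=0$. We write $\psi_e(W)=\pi_H(a_e(W),W)$, where the coefficient vector $a_e(W)$ is read off from these formulas and is continuous.

**Lemma 4.** *There is a smooth homeomorphism $\Phi$ of $\mathbb R^{H(L+1)}$ such that $\delta_e(\Phi(U))=0$ exactly when $\delta_e(U)=0$, and $|\delta_e(\Phi(U))|=O(|\delta_e(U)|^n)$ locally uniformly, for all $e$ and $n$.*

*Proof.* Let $\chi(s)=e^{-1/s^2}$ with $\chi(0)=0$, and put

$$\Psi_c(t)=\int_0^t\chi(s^2-c^2)\,ds .$$

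Both $t\mapsto\Psi_c(t)$ and $c\mapsto\Psi_c(c)$ are odd increasing bijections of $\mathbb R$. For $0\le k\le H$, with $t_0=0$, define

$$\Phi_k(t_1,\dots,t_H)=\big(\Psi_{t_k}(t_1),\dots,\Psi_{t_k}(t_H)\big).$$

This smooth map is bijective, as one sees by recovering $t_k$ first. It is therefore a homeomorphism.

Each $\Phi_k$ preserves, in both directions, every relation $t_j=0$ or $t_j=\pm t_l$. Locally it thus multiplies the corresponding linear forms by at most a constant. Moreover,

$$\Psi_{t_k}(t_j)\mp\Psi_{t_k}(t_k)=O(|t_j\mp t_k|^n)\qquad\text{for all }n.$$

Apply $\Phi_H\circ\dots\circ\Phi_0$ separately to each of the $L+1$ coordinates of the $H$ units. □

*Proof of Theorem 3.* Take parameters $z=(v,U,q)$ with $q\in\mathbb R^{H^2}$. Put $W=\Phi(U)$ and

$$p(z)=\pi_H(v,W)+\sum_ec_e\,\psi_e(W),\qquad c_e=\frac{\sin\big(q_e/|\delta_e(U)|\big)}{|\delta_e(U)|},$$

with $c_e=0$ where $\delta_e(U)=0$.

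The smooth function $\psi_e(\Phi(U))$ vanishes to infinite order where $\delta_e(U)=0$. Each derivative of $c_e$ grows at most like a power of $1/|\delta_e(U)|$. Hence $p$ is smooth. Its values lie in $\mathcal S_H$, because

$$p(z)=\pi_H\Big(v+\sum_ec_ea_e(W),\,W\Big).\tag{7}$$

The map $\iota(v,W)=(v,\Phi^{-1}(W),0)$ is a continuous conversion.

Let $z$ be a local minimum of $E\circ p$, and call $e$ *active* if $\delta_e(U)=0$.

Suppose first that no $e$ is active. Near $z$, the argument of $\pi_H$ in (7) is a continuous open map of the parameters. Its value at $z$ is therefore a local minimum of $E_H$. This point either lies outside $\Omega_H$, or lies in some $\mathcal A_j$ and is optimal by Lemma 1.

Suppose now that $e_0$ is active. Choose $c$ so that some hidden unit has output weight zero in

$$v^*=v+\sum_ec_ea_e(W)+c\,a_{e_0}(W).$$

Since $\psi_{e_0}(W)=0$, we have $\pi_H(v^*,W)=p(z)$. We claim that $(v^*,W)$ is a local minimum of $E_H$. Lemma 1 will then show that $p(z)$ is optimal.

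If the claim fails, there are points $(v^n,W^n)\to(v^*,W)$ with strictly smaller error. After a perturbation, all $\delta_e(W^n)$ are nonzero. Put $U^n=\Phi^{-1}(W^n)$, so that $U^n\to U$.

For active $e$, the coefficient $c_e$ at $U^n$ is a sinusoid in $q_e$ whose period tends to zero and whose amplitude tends to infinity. We can therefore choose $q_e^n\to q_e$ so that $c^n_{e_0}=c$ and $c_e^n=0$ for the other active $e$. For inactive $e$, keep $q_e^n=q_e$. Then

$$z^n=\Big(v^n-\sum_ec_e^na_e(W^n),\,U^n,\,q^n\Big)\longrightarrow z,$$

and $p(z^n)=\pi_H(v^n,W^n)$. This contradicts the minimality of $z$. □

## C Proof of Theorem 4

We describe a unit by $\omega=(\tanh w_0,\,w)$ and write $\phi_\omega$ for its function. This is an analytic change of coordinates that commutes with sign flips.

Let $\mathcal D$ be the span of the functionals $f\mapsto\partial_x^Kf(0)$ with $|K|\ge1$. Since $\varphi'=1-\varphi^2$, the function $g_D(\omega)=D\phi_\omega$ is an odd polynomial for every $D\in\mathcal D$.

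**Lemma 5.** *Take finitely many nonconstant units, distinct up to sign, and an integer $n\ge0$. There is $D\in\mathcal D$ such that $g_D$ has arbitrarily prescribed $n$-jets at these units and zero $n$-jets at all constant units.*

*Proof.* Use only derivatives with $|K|>n$. Each contributes a factor $w^K$, which gives the condition at constant units. If the map to the prescribed jets were not onto, a nontrivial combination of weight derivatives of the given units would be a polynomial in $x$. Lemma 2 excludes this. □

Let $\mathcal I\subset\mathbb R[\omega_1,\dots,\omega_H]$ be the ideal generated by the determinants

$$\Delta=\det\big(g_{D_i}(\omega_j)\big)_{i,j=1}^H,\qquad D_i\in\mathcal D.\tag{8}$$

Let $\mathcal W^\circ$ be the set of configurations whose units are nonconstant and distinct up to sign. By Lemma 5, $\mathcal I$ has no zero in $\mathcal W^\circ$.

At an arbitrary configuration $W_0$, divide the nonconstant units into classes that agree up to sign. Sign flips preserve $\mathcal I$, so we may assume that the units in each class are equal. Choose a *leader* in each class. The *relative coordinates* are the differences between the other members and their leaders, together with the coordinates of the units that are constant at $W_0$.

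**Lemma 6.** *On a Zariski neighborhood of $W_0$, the ideal $\mathcal I$ is generated by polynomials in the relative coordinates. If the only degeneracy is $\omega_1=\omega_2$, it is generated by the components of $\omega_2-\omega_1$.*

*Proof.* Let $(\mathcal O,\mathfrak m)$ be the local ring at $W_0$. Let $\mathcal N\subset\mathcal O^H$ be the module generated by the rows $(g_D(\omega_j))_j$. Its ideal of maximal minors is $\mathcal I\mathcal O$.

Given a class and a polynomial $g$, consider the row equal to $g(\omega_k)$ on that class and zero elsewhere. By Lemma 5 it lies in $\mathcal N+\mathfrak m^n\mathcal O^H$ for all $n$. By Krull's intersection theorem it lies in $\mathcal N$.

Expanding polynomials around the leaders, we conclude that $\mathcal N$ is generated by two kinds of rows:

- rows $((\omega_k-\omega_j)^K)_k$, supported on one class with leader $j$, for arbitrary multi-indices $K$;
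- rows $(g_D(\omega_k))_k$, supported on the constant units.

Both assertions follow by taking minors. □

*Proof of Theorem 4.* We use functorial resolution of singularities ([20], Theorem 3.36). Every variety in characteristic zero has a projective birational resolution which is an isomorphism over the smooth locus, and the construction commutes with smooth morphisms.

*The base.* Blow up $\mathcal I$ and resolve the result. Let $B$ be the manifold of real points lying over the configurations $W$, and let $\sigma$ be its projection to them.

The map $\sigma$ is proper and is an isomorphism over $\mathcal W^\circ$, whose preimage is dense. Its image is closed, so it is onto. By Lemma 6 and functoriality, $B$ is locally a product

$$(\text{positions of the leaders})\times B',\tag{9}$$

where $B'$ is smooth and maps birationally to the space of relative coordinates.

*The bundle.* Near any $b_0\in B$, the pullback of $\mathcal I$ is generated by one determinant $\Delta$ of the form (8). Let $\Delta_i(x)$ be the determinant obtained by replacing its $i$th row by $(\phi_{\omega_j}(x)-\phi_{\omega_j}(0))_j$. Put $e_i=\Delta_i/\Delta$.

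The function $e_i$ is analytic in $(x,b)$. To see this, perform Weierstrass division of $\Delta_i$ by $\Delta$ in a suitable coordinate of $B$, with $x$ as a parameter. By uniqueness, the remainders fit together analytically along $\mathbb R^L\times\{b_0\}$. All Taylor coefficients of $\Delta_i$ at $x=0$ belong to $\mathcal I$, so the remainder vanishes near $x=0$, and hence for all $x$. The same argument applies at every nearby point of $B$.

We have $D_ke_i=\delta_{ki}$, so $V_b=\mathrm{span}(1,e_1,\dots,e_H)$ has dimension $H+1$. Over $\mathcal W^\circ$ it is the span of $1$ and the hidden units. By continuity, $V_b$ does not depend on the choice of $\Delta$ and always contains the hidden units of $\sigma(b)$. Thus

$$M=\{(b,f):b\in B,\ f\in V_b\},\qquad p(b,f)=f,$$

defines an analytic vector bundle of total dimension $P$, with fiber coordinates $f(0),D_1f,\dots,D_Hf$. By density, $p(M)\subset\overline{\mathcal S}_H$.

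Choose any $b(W)\in\sigma^{-1}(W)$ and put $\iota(\theta)=(b(W),\pi_H(\theta))$. Since $\sigma$ is proper, this conversion sends compact sets to relatively compact sets.

*Property 1.* Suppose that $V_b$ contains a network $f=\zeta_0+\sum_{a=1}^h\zeta_a\phi_{\omega^a}$, with nonzero $\zeta_1,\dots,\zeta_h$ and with nonconstant units distinct up to sign. We claim that each $\omega^a$ occurs in $\sigma(b)$ up to sign.

Suppose $\omega^1$ does not, and let $n$ be the order of vanishing of $\Delta$ at $b$. Lemma 5 gives $D$ with $g_D(\omega^1)=1$ and with zero $n$-jets at the other $\omega^a$ and at all units of $\sigma(b)$. The numerator of $De_i$ then vanishes at $b$ to order greater than $n$. Hence $D$ annihilates $V_b$, whereas $Df=\zeta_1\neq0$. This proves the claim.

Taking $h=H$ shows that $p^{-1}(\mathcal S_H\setminus\mathcal S_{H-1})$ lies over $\mathcal W^\circ$. There $M$ coincides with the weight space, and property 1 follows.

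*Property 2.* Let $(b_0,f)$ be a local minimum with $f\in\mathcal S_{H-1}$, written as above with $h<H$. By the claim, the units of $f$ are, up to sign, $h$ of the leaders at $\sigma(b_0)$. Keep these leaders fixed and vary all other coordinates in (9).

The spaces $V_b$ still contain $f$, with the same fiber coordinates. For $b$ near $b_0$, the point $(b,f)$ is therefore again a local minimum. Differentiating along its fiber shows that $R_f$ vanishes at every unit of $\sigma(b)$.

At least one unit has not been fixed. The map from $B'$ to the relative coordinates is a local diffeomorphism on a dense set, so this unit sweeps out a set with nonempty interior. By Lemma 1, $f$ is optimal.

*Property 3.* On $\Gamma$, the only degeneracy of $W$ is the coincidence of two units. By Lemma 6, the blow-up of $\mathcal I$ is there the blow-up of a smooth diagonal, which the resolution leaves unchanged.

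By Lemma 2, the two functions in (4), together with $1$ and the other units, remain independent at $s=0$. They therefore form a frame of the bundle. In this chart, every point of $\iota(\Gamma)$ has $\tilde w_1=\tilde u$, $c_1=\zeta$ and $c_2=s=0$.

Such a point is critical, because $\theta_*$ is critical and $\nabla R_{f_*}(\tilde u)=0$. The computation (3), in the direction $n$, gives

$$\frac{\partial^2(E\circ p)}{\partial s^2}=0,\qquad\frac{\partial^2(E\circ p)}{\partial s\,\partial c_2}=\frac{n^TAn}{2\zeta}\ne0 .$$

Hence the Hessian has a negative eigenvalue. □
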